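# Replicated Bethe Free Energy with Infinitely Many Replicas: An Optimal Transport Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey propagation can be derived by applying the Bethe approximation to $x$ copies of one fixed sample. We determine the limit of the global minimum of this replicated Bethe free energy as the integer $x$ grows. For every finite connected factor graph with $q$-state variables, nonnegative weights and positive partition function, the limit is given by an optimal transport problem, and dually by an optimization over norms on the edges. The error at $x$ replicas is $O(\ln x/x)$. The limit is a threshold for the log partition function per sheet of a random $n$-fold cover. Any smaller value is exceeded with probability at least $e^{-O(n)}$, whereas an excess $\delta$ has probability at most $\exp(-\delta n\log_q n+O(n))$. A family of strictly positive Ising interactions is insensitive to replication, on all graphs and in all fields, exactly when it is log-supermodular. For a fixed four-variable graph and a fixed, sufficiently large $q$, with nonnegative rational weights as input, it is undecidable whether replication changes the minimum at all.

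**Keywords:** Bethe approximation, replica method, survey propagation, graph covers, optimal transport, joint spectral radius

---

The Bethe approximation and the replica method are among the main tools that statistical mechanics has contributed to inference and optimization. Kabashima [1] combined them in an unusual order. He took $x$ independent copies of a single sample, merged the copies of each variable, and only then made the Bethe approximation. Under a replica symmetric (RS) ansatz, the stationarity conditions yield survey propagation (SP) [2] with parameter $x$, just as the ordinary Bethe free energy yields belief propagation [3]. The exact free energy per replica is independent of $x$, but its approximation need not be. Ref. 1 suggests that this could improve accuracy, and leaves the dependence on $x$ undetermined.

Several later results bear on this dependence. Vontobel's theorem [4] (see also ref. 5) relates the replicated minimum to the $x$th moment of the partition function of a random graph cover. The resulting optimization has dimension exponential in $x$. Galanis, Štefankovič and Vigoda [6] used matrix norms to show that a second replica changes nothing for homogeneous pair interactions on regular bipartite graphs. Ruozzi [7] bounded the partition functions of all covers of a ferromagnet. Large deviations of diluted spin glasses have been studied by the replica method [8]. We know of no formula for the large-$x$ behavior of a general sample.

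This Letter asks what the replicated Bethe free energy computes when the number of replicas becomes infinite. We give two formulas for the limit, neither of which contains replicas (Theorem 1). The limit separates the covers that are exponentially rare from those that are factorially rare (Theorem 2). We then classify the families of positive Ising interactions on which replication never has an effect (Theorem 3), and show that the question is undecidable for individual samples with larger alphabets (Theorem 4). The theorems concern the global minimum at integer $x$, with no symmetry imposed on the beliefs.

Consider a sample of $N$ variables $S_l\in[q]=\{1,\dots,q\}$, $q\ge2$, with distribution

$$
P(\mathbf S)=Z^{-1}\prod_{\mu=1}^M\psi_\mu(\mathbf S_\mu)\prod_{l=1}^N\psi_l(S_l).\tag{1}
$$

Throughout, $\psi_\mu\ge0$, $\psi_l>0$, $Z>0$, and the factor graph is connected. Zeros of a single-variable weight can be placed in a clique of size one. Let $\mathcal L(\mu)$ be the set of variables in clique $\mu$, let $\mathcal M(l)$ be the set of cliques containing $l$, and let $C_l=|\mathcal M(l)|$. The factor graph has $C=\sum_lC_l$ edges. Put

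$$
\gamma=\max\{C-N-M,\,0\},\qquad \Lambda_x=\ln\binom{x+q-1}{x}.
$$

If the graph has a cycle, $\gamma+1$ is the number of independent cycles.

We write $H$ for entropy, $I$ for mutual information, and $\langle b,w\rangle=\sum_sb(s)w(s)$, with $0\ln0=0$. We repeatedly use the Gibbs inequality

$$
H(b)+\langle b,\ln w\rangle\le\ln\sum_sw(s),\tag{2}
$$

which is an equality for $b\propto w$.

A belief $b_l$ is a distribution on $[q]$. A belief $b_\mu$ is a distribution on $\{\mathbf S_\mu:\psi_\mu(\mathbf S_\mu)>0\}$, and $b_{\mu|l}$ denotes its marginal at $l$. Define

$$
f_\mu(b)=\langle b,\ln\psi_\mu\rangle+H(b),\qquad f_l(b)=\langle b,\ln\psi_l\rangle-(C_l-1)H(b).\tag{3}
$$

The Bethe estimate of $\ln Z$ is

$$
\phi_1=\max\Big\{\sum_\mu f_\mu(b_\mu)+\sum_lf_l(b_l)\ :\ b_{\mu|l}=b_l\text{ on every edge}\Big\}.\tag{4}
$$

The constraint is called reducibility. Let $x\phi_x$ be the same maximum for the replicated sample, which has alphabet $[q]^x$ and weights $\psi_\mu^{\otimes x}$, $\psi_l^{\otimes x}$. Then $-\phi_x$ is the global minimum of the functional $\mathcal F_x^{\rm Bethe}$ of ref. 1. Product beliefs show that $\phi_x\ge\phi_1$.

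The first formula for the limit requires reducibility to hold only in distribution. A *plan* is a family of probability laws $\rho_\mu$ of $b_\mu$ and $\rho_l$ of $b_l$ such that, on every edge, the law of $b_{\mu|l}$ under $\rho_\mu$ is $\rho_l$. Set

$$
\mathcal T=\max_{\text{plans}}\Big\{\sum_\mu\int f_\mu\,d\rho_\mu+\sum_l\int f_l\,d\rho_l\Big\}.\tag{5}
$$

This is a linear program. For given $\rho_l$, each clique solves an optimal transport problem between the laws of its variables. Plans exist because $Z>0$, and the maximum is attained by compactness.

The second formula uses cavity fields. A *certificate* $K$ assigns to each edge a finite nonempty set $K_{l\mu}\subset(0,\infty)^q$. Let $K_{l\mu}^\circ$ be the set of $v\in[0,\infty)^q$ with $\langle u,v\rangle\le1$ for all $u\in K_{l\mu}$. Put

$$
z_\mu=\max_{u_l\in K_{l\mu}}\sum_{\mathbf S_\mu}\psi_\mu(\mathbf S_\mu)\prod_{l\in\mathcal L(\mu)}u_l(S_l),\qquad
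z_l=\max_{v_\mu\in K^\circ_{l\mu}}\sum_s\psi_l(s)\prod_{\mu\in\mathcal M(l)}v_\mu(s),\tag{6}
$$

$$
B(K)=\sum_\mu\ln z_\mu+\sum_l\ln z_l.\tag{7}
$$

By multilinearity, $z_\mu$ is unchanged if each $K_{l\mu}$ is replaced by its convex hull. A certificate thus places a norm at one end of each edge and the dual norm at the other. The numbers $z_\mu$ and $z_l$ are the resulting norms of the weights, regarded as multilinear forms.

We now prove, from left to right, the three inequalities

$$
\mathcal T-\frac{\gamma\Lambda_x}{x}\ \le\ \phi_x\ \le\ \inf_KB(K)\ \le\ \mathcal T.\tag{8}
$$

*First inequality.* Take an optimal plan and form the RS beliefs

$$
b_\mu^{(x)}=\int b^{\otimes x}\,\rho_\mu(db),\qquad b_l^{(x)}=\int b^{\otimes x}\,\rho_l(db).\tag{9}
$$

They are reducible. We have $H(b_\mu^{(x)})=x\int H\,d\rho_\mu+I_\mu$, where $I_\mu$ is the mutual information between $b\sim\rho_\mu$ and $x$ independent draws from $b$. Define $I_l$ likewise. Then

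$$
x\phi_x\ge x\mathcal T+\sum_\mu I_\mu-\sum_l(C_l-1)I_l .
$$

Data processing gives $I_\mu\ge I_l$ for $l\in\mathcal L(\mu)$. Also $I_l\le\Lambda_x$, because the empirical distribution of the draws is a sufficient statistic with at most $e^{\Lambda_x}$ values.

For $t\ge0$, consider the subgraph formed by the variables with $I_l>t$, all their edges, and the adjacent cliques. These cliques have $I_\mu>t$. In any subgraph, the number of edges minus the number of vertices is at most $\gamma$. Hence

$$
\sum_{l:\,I_l>t}(C_l-1)-\#\{\mu:I_\mu>t\}\le\gamma .
$$

Integrating over $0\le t\le\Lambda_x$ gives $\sum_l(C_l-1)I_l-\sum_\mu I_\mu\le\gamma\Lambda_x$, as required.

*Second inequality.* Fix a certificate. Every distribution $b$ on $[q]$ factors as $b(s)=u(s)v(s)$, with $u$ in the convex hull of $K_{l\mu}$ and $v\in K_{l\mu}^\circ$. Indeed, let $u$ maximize $\langle b,\ln u\rangle$ over the hull, and put $v=b/u$. The derivative toward any $u'\in K_{l\mu}$ is $\langle u',v\rangle-1$, and it must be nonpositive. This is Lozanovskii's factorization [9], also known as entropy splitting [10].

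Now let each $b_l$ be an arbitrary distribution on $[q]^x$. Write it as $\prod_{a=1}^xb_l(s^a\mid s^1,\dots,s^{a-1})$, choosing the conditionals arbitrarily on null events. Factor each conditional as above and multiply over $a$. This gives functions $U_{l\mu}>0$ and $V_{l\mu}\ge0$ on $[q]^x$ such that

$$
U_{l\mu}V_{l\mu}=b_l,\qquad
\sum\psi_\mu^{\otimes x}\prod_{l\in\mathcal L(\mu)}U_{l\mu}\le z_\mu^x,\qquad
\sum\psi_l^{\otimes x}\prod_{\mu\in\mathcal M(l)}V_{l\mu}\le z_l^x.\tag{10}
$$

The sums run over the replicated states of $\mu$ and of $l$. To obtain the bounds, sum over replica $x$ with the earlier replicas fixed, apply eq. (6), and continue with replicas $x-1,\dots,1$.

Equations (2) and (10) imply

$$
H(b_l)+\langle b_l,\ln\psi_l^{\otimes x}\rangle+\sum_{\mu\in\mathcal M(l)}\langle b_l,\ln V_{l\mu}\rangle\le x\ln z_l.\tag{11}
$$

For any replicated belief $b_\mu$ with marginals $b_l$, they also imply

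$$
H(b_\mu)+\langle b_\mu,\ln\psi_\mu^{\otimes x}\rangle+\sum_{l\in\mathcal L(\mu)}\langle b_l,\ln U_{l\mu}\rangle\le x\ln z_\mu .
$$

Add these inequalities over all $l$ and $\mu$. Each edge contributes $\langle b_l,\ln(U_{l\mu}V_{l\mu})\rangle=-H(b_l)$, so the left-hand side is the replicated objective in eq. (4). Thus $\phi_x\le B(K)$.

*Third inequality.* The Lagrange multipliers of eq. (5) are arbitrary continuous functions of a belief, whereas certificates correspond to concave ones. We therefore dualize a weaker problem, and then show that it has the same value.

Let $\mathcal G$ be the convex cone of functions on the simplex that are minima of finitely many linear functions. Call a family of laws a *weak plan* if, on every edge,

$$
\int g(b_{\mu|l})\,d\rho_\mu\le\int g\,d\rho_l\qquad\text{for all }g\in\mathcal G.\tag{12}
$$

Let $\mathcal T_w$ be the maximum of the objective in eq. (5) over weak plans. Add to this objective the terms $\int g_{l\mu}\,d\rho_l-\int g_{l\mu}(b_{\mu|l})\,d\rho_\mu$, with $g_{l\mu}\in\mathcal G$. The result is continuous and affine in each of $\rho$ and $g$. Its infimum over $g$ is the objective if eq. (12) holds, and $-\infty$ otherwise. The unconstrained families of laws form a compact convex set, so the minimax theorem [11] gives

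$$
\mathcal T_w=\inf_g\Big\{\sum_\mu c_\mu+\sum_lc_l\Big\},\tag{13}
$$

where

$$
c_\mu=\max_{b_\mu}\Big[f_\mu(b_\mu)-\sum_{l\in\mathcal L(\mu)}g_{l\mu}(b_{\mu|l})\Big],\qquad
c_l=\max_b\Big[f_l(b)+\sum_{\mu\in\mathcal M(l)}g_{l\mu}(b)\Big].
$$

Any such $g$ can be written as $g_{l\mu}(b)=\min_{u\in K_{l\mu}}\langle b,-\ln u\rangle$ for a certificate $K$. The equality case of eq. (2) then gives $c_\mu=\ln z_\mu$.

Next let the $v_\mu$ attain $z_l$, and put $b=\psi_l\prod_\mu v_\mu/z_l$. For each $u\in K_{l\mu}$,

$$
H(b)+\langle b,\ln u\rangle+\langle b,\ln v_\mu\rangle\le\ln\langle u,v_\mu\rangle\le0 .
$$

Hence $\langle b,\ln v_\mu\rangle\le g_{l\mu}(b)-H(b)$, and

$$
\ln z_l=H(b)+\langle b,\ln\psi_l\rangle+\sum_\mu\langle b,\ln v_\mu\rangle\le f_l(b)+\sum_\mu g_{l\mu}(b)\le c_l .
$$

This proves $\inf_KB(K)\le\mathcal T_w$.

It remains to show that $\mathcal T_w=\mathcal T$. The optimal weak plans form a compact set. Choose one that minimizes $\sum_l\int H\,d\rho_l$. We show that it is a plan by letting the cliques around one variable pool their information. The entropy calculation is akin to the monotonicity of Bowen's $F$-functional under splitting [12].

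Fix $l$. Since $\mathcal G$ is dense among continuous concave functions, eq. (12) says that $\rho_l$ is dominated in convex order by the law of $b_{\mu|l}$. Strassen's theorem [13] provides a martingale coupling of any two laws in convex order. For each $\mu\in\mathcal M(l)$, we can therefore couple $\beta\sim\rho_l$ and $\beta_\mu\sim\rho_\mu$ so that $\mathbb E[\beta_{\mu|l}\mid\beta]=\beta$. Given $(\beta,\beta_\mu)$, draw $\mathbf S_\mu$ from $\beta_\mu$.

In each of these $C_l$ experiments, $S_l$ has conditional law $\beta$ given $\beta$. We may thus realize them with a common pair $(\beta,S_l)$, and independently given that pair. Variables other than $l$ receive separate copies in different cliques. Put $\omega=(\beta,(\beta_\mu)_{\mu\in\mathcal M(l)})$.

Replace $\rho_l$ by the law of $\mathbb P(S_l\in\cdot\mid\omega)$. For $\mu\in\mathcal M(l)$, replace $\rho_\mu$ by the law of $\mathbb P(\mathbf S_\mu\in\cdot\mid\omega)$. On the edges at $l$, eq. (12) now holds with equality. On the other edges it remains valid by Jensen's inequality, since the new clique belief has conditional mean $\beta_\mu$ given $\beta_\mu$. The mean beliefs, and hence the energy terms, are unchanged.

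To evaluate the entropy terms, put

$$
R=I(S_l;\omega\mid\beta),\qquad R_\mu=I(S_l;\beta_\mu\mid\beta).
$$

The mean entropy at $l$ decreases by $R$. By conditional independence, the mean entropy at $\mu$ decreases by

$$
I(\mathbf S_\mu;\omega\mid\beta,\beta_\mu)=I(S_l;\omega\mid\beta,\beta_\mu)=R-R_\mu .
$$

The objective therefore changes by

$$
(C_l-1)R-\sum_\mu(R-R_\mu)=\sum_\mu R_\mu-R\ge0 .
$$

The last inequality is the subadditivity of information for observations that are independent given $(\beta,S_l)$.

The new weak plan is thus optimal too, and our minimal choice forces $R=0$. Then every $R_\mu$ vanishes, which means that $\beta_{\mu|l}=\beta$ almost surely. As $l$ was arbitrary, the chosen weak plan is a plan. This completes the proof of eq. (8) and gives the main result.

**Theorem 1.** *For every sample satisfying the assumptions after eq. (1), the limit $\phi_\infty=\lim_{x\to\infty}\phi_x$ exists, and*

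$$
\phi_\infty=\mathcal T=\inf_KB(K),\qquad 0\le\phi_\infty-\phi_x\le\frac{\gamma}{x}\ln\binom{x+q-1}{x}\quad(x=1,2,\dots).\tag{14}
$$

*The RS beliefs (9) already achieve this accuracy. If the graph has at most one cycle, then $\phi_x=\phi_1$ for all $x$.*

Two consequences deserve mention. First, the limit bounds the states described by SP. For strictly positive Ising weights, take a fixed point of the SP equations of ref. 1 at any real $x$. Draw fields $h_l$ from the surveys $\pi_{l\to\mu}$, reweighted by the $x$th power of $\sum_{\mathbf S_\mu}\psi_\mu\prod_l e^{h_lS_l}/(2\cosh h_l)$, and set $b_\mu\propto\psi_\mu\prod_le^{h_lS_l}$. By the two SP equations, the field of $b_{\mu|l}$ has the distribution called $\rho_l$ in ref. 1, which does not depend on $\mu$. The fixed point therefore defines a plan, and the mean Bethe value of its states is at most $\phi_\infty$.

Second, $\phi_\infty$ is additive when two different samples on the same graph are merged variable by variable. Independent plans give one inequality. For the other, the proof of eq. (10) allows a different sample and certificate in each replica.

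We next relate $\phi_\infty$ to true partition functions. A random $n$-cover consists of $n$ copies of every variable and clique, joined along each edge by an independent uniform permutation. Let $Z_n$ be its partition function.

Expand $Z_n^x$ over replicated configurations. Let $b_l$ be the type, that is, the empirical distribution on $[q]^x$, of the $n$ copies of $l$. Let $t(b)$ be the number of sequences of type $b$. Along each edge, a clique sees an independent uniform sequence of type $b_l$. Therefore

$$
\mathbb EZ_n^x=\sum_{\{b_l\}}\ \prod_lt(b_l)^{1-C_l}e^{n\langle b_l,\ln\psi_l^{\otimes x}\rangle}\prod_\mu W_\mu,\qquad
W_\mu=\sum_{\{\tau_l\}}\prod_{k=1}^n\psi_\mu^{\otimes x}\big((\tau_{l,k})_{l\in\mathcal L(\mu)}\big),\tag{15}
$$

where $\tau_l$ ranges over the sequences of type $b_l$.

For fixed $x$, grouping $W_\mu$ by joint types and using Stirling's formula gives Vontobel's theorem [4] for the replicated sample:

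$$
\lim_{n\to\infty}n^{-1}\ln\mathbb EZ_n^x=x\phi_x.\tag{16}
$$

The limit exists along all $n$, because any rational reducible belief can be approximated by types, filling the leftover copies with one configuration of positive weight. Connectedness is not needed for eq. (16).

Certificates allow $x$ to grow with $n$. Apply eq. (10) to the types $b_l$. The product $\prod_kU_{l\mu}(\tau_{l,k})$ equals $e^{n\langle b_l,\ln U_{l\mu}\rangle}$ for every sequence of type $b_l$. Inserting it and then dropping the restriction on types gives

$$
W_\mu\le z_\mu^{xn}\prod_{l\in\mathcal L(\mu)}e^{-n\langle b_l,\ln U_{l\mu}\rangle}.
$$

Together with eq. (11), this bounds each term of the first sum in eq. (15) by

$$
e^{xnB(K)}\prod_l\Big(\frac{e^{nH(b_l)}}{t(b_l)}\Big)^{C_l-1}\le e^{xnB(K)+n(C-N)} .
$$

Here $e^{nH(b)}/t(b)\le n^n/n!\le e^n$, since $k!\le k^k$. If $q^x\le n$, each variable has $\binom{n+q^x-1}{n}\le4^n$ possible types. Optimizing over $K$, we obtain

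$$
\mathbb EZ_n^x\le e^{xn\phi_\infty+n(C+N)}\qquad\text{whenever }q^x\le n.\tag{17}
$$

Markov's inequality with $x=\lfloor\log_qn\rfloor$ now bounds the upper tail. In the other direction, for fixed $x$, the Paley–Zygmund inequality and eqs. (14) and (16) give

$$
\mathbb P\big(Z_n^x\ge\tfrac12\mathbb EZ_n^x\big)\ge\frac{(\mathbb EZ_n^x)^2}{4\,\mathbb EZ_n^{2x}}
=e^{-2xn(\phi_{2x}-\phi_x)+o(n)}\ge e^{-2\gamma\Lambda_xn+o(n)} .
$$

We have proved the following.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $\delta>0$ and $n\ge q$,*

$$
\mathbb P\big(\ln Z_n\ge n(\phi_\infty+\delta)\big)\le\exp\big\{n\big(C+N-\delta\lfloor\log_qn\rfloor\big)\big\}.\tag{18}
$$

*For any fixed integer $x\ge1$ with $\gamma\Lambda_x/x<\delta$,*

$$
\mathbb P\big(\ln Z_n\ge n(\phi_\infty-\delta)\big)\ge\exp\{-2\gamma\Lambda_xn+o(n)\}.\tag{19}
$$

The speed of the upper tail thus changes from at most $n$ to $n\ln n$ exactly at $\phi_\infty$.

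The coefficient of $n\ln n$ in eq. (18) depends only on $\delta$ and $q$, and cannot be improved in general. To see this, join two variables by two equality cliques, with $\psi_l=1$. Then $\phi_\infty=\phi_1=0$ and $Z_n=q^c$, where $c$ is the number of cycles of a uniform permutation. For $0<\delta\le\ln q$, put $k=\lceil\delta n/\ln q\rceil$. The first $k$ points are fixed with probability at least $n^{-k}\ge n^{-1}e^{-\delta n\log_qn}$.

We turn to the question of when replication has any effect, beginning with Ising spins $S_l=\pm1$. A function $\psi$ is log-supermodular if $\psi(\mathbf S\vee\mathbf S')\psi(\mathbf S\wedge\mathbf S')\ge\psi(\mathbf S)\psi(\mathbf S')$ for all $\mathbf S,\mathbf S'$. Ruozzi [7, Theorem 4.1] proved that if all cliques of a binary sample $G$ have this property, then every $k$-cover of $G$ has partition function at most $Z(G)^k$.

Let $\tilde G$ be any $n$-cover of such a sample. Lifting beliefs gives $n\phi_x(G)\le\phi_x(\tilde G)$. Ruozzi's theorem and eq. (16), both applied to $\tilde G$, give $\phi_x(\tilde G)\le\ln Z(\tilde G)$. Hence $e^{n\phi_x}\le\mathbb EZ_n=e^{n\phi_1+o(n)}$, and so $\phi_x=\phi_1$.

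Conversely, let $\psi>0$ fail to be log-supermodular. For a positive function, a violation always occurs in two arguments with the others held fixed. Attach each of the other arguments to a new spin that belongs to no other clique, with a local weight strongly favoring its fixed value. By the equality case of eq. (2), these new spins can be summed out without changing any $\phi_x$. For sufficiently strong local weights, this leaves a pair function $e^{c+as+a's'-Jss'}$ with $J>0$.

Place $k$ copies of this construction on each side of a triangle, and cancel the linear terms by local weights. Up to a common shift of all $\phi_x$, the sample is an antiferromagnetic triangle with $k$-fold edges. Its objective in eq. (4) is

$$
\sum_\mu D(b_\mu)+\sum_{l=1}^3H(b_l),\qquad D(b)=-J\langle b,ss'\rangle-I_b(s;s').
$$

We have $D\le J$, with equality only at the point masses on $(+,-)$ and $(-,+)$. Reducible beliefs on the three sides cannot all be of this form. By compactness, their values of $D$ sum to at most $3J-\eta$, with $\eta>0$ independent of $k$. Thus $\phi_1\le k(3J-\eta)+3\ln2$.

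On the other hand, letting every $\rho_\mu$ be uniform on these two point masses gives a plan of value $3kJ$. So $\phi_\infty>\phi_1$ for large $k$, which completes the classification.

**Theorem 3.** *Let $\Psi$ be a family of strictly positive functions of Ising spins. The following are equivalent.*

1. *Every sample with cliques from $\Psi$ and arbitrary positive local weights has $\phi_x=\phi_1$ for all $x$.*
2. *Every member of $\Psi$ is log-supermodular.*

For individual samples over larger alphabets there is no effective criterion, because $\phi_\infty$ includes the joint spectral radius as a special case. Let $A_1,\dots,A_q$ be nonnegative $q\times q$ matrices, not all of trace zero. Their joint spectral radius is

$$
\hat r=\lim_{k\to\infty}\max_{t_1,\dots,t_k}\|A_{t_1}\cdots A_{t_k}\|^{1/k}.
$$

Take four variables with $\psi_l=1$ and the four cliques

$$
A_{S_1}(S_3,S_4),\qquad\delta(S_3,S_4),\qquad\delta(S_1,S_2),\qquad\delta(S_1,S_2),\tag{20}
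$$

where $\delta$ is the Kronecker symbol. Then $Z=\sum_t\operatorname{tr}A_t>0$. The objective in eq. (4) reduces to

$$
\mathbb E\ln A_{S_1}(S_3,S_4)+H(S_1,S_4\mid S_3)-H(S_1),
$$

subject to $S_3$ and $S_4$ having the same law. We use the classical formula for the spectral radius $r(A)$ of a nonnegative matrix,

$$
\ln r(A)=\max\{\mathbb E\ln A(X,Y)+H(Y\mid X)\ :\ X,Y\text{ equal in law}\}.\tag{21}
$$

Let $p$ be the law of $S_1$, so that $-H(S_1)=\mathbb E\ln p(S_1)$. Apply eq. (2) to $S_1$ given $(S_3,S_4)$, and then eq. (21). The objective is at most $\ln r(\sum_tp(t)A_t)$. The same argument for the replicated sample gives

$$
e^{x\phi_x}\le r_x:=\max_p\ r\Big(\sum_{\mathbf t\in[q]^x}p(\mathbf t)\,A_{t_1}\otimes\cdots\otimes A_{t_x}\Big)\le\hat r^{\,x}.\tag{22}
$$

The last inequality holds because the $k$th power of the averaged matrix is an average of tensor products of $x$ matrix products of length $k$.

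For the reverse bound, suppose that $r(A_{t_1}\cdots A_{t_k})=\lambda^k>0$. The matrix on $\mathbb Z_k\times[q]$ with block $A_{t_j}$ from $j$ to $j+1$ has spectral radius $\lambda$. Take a maximizing pair $X=(j,S_3)$, $Y=(j+1,S_4)$ in eq. (21). Then $j$ is uniform, and the law of $S_4$ given $j$ equals the law of $S_3$ given $j+1$.

Use the conditional law of $(t_j,S_3,S_4)$ given $j$ as a random belief for the first clique, with the induced beliefs on the equality cliques. This is a plan of value $\ln\lambda$. The Berger–Wang theorem [14] states that the supremum of these $\lambda$ is $\hat r$. Hence $\phi_\infty=\ln\hat r$. The certificate formula in eq. (14) is therefore a counterpart, for general factor graphs, of the Rota–Strang description of $\hat r$ as an infimum over norms [15]. Approximating $\hat r$ by tensor powers is due to Blondel and Nesterov [16].

We now follow the reduction of Blondel and Tsitsiklis [17]. By ref. 18, there is a fixed dimension $q\ge4$ for which the following problem is undecidable. The input consists of rational stochastic matrices $P_1,P_2$, a rational probability row vector $\pi$, a 0–1 column vector $\xi$ and a rational $\theta>0$. The question is whether $\pi P\xi>\theta$ for some product $P$ of $P_1$ and $P_2$.

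Let the $A_t$ be $P_1$, $P_2$, $\xi\pi/\theta$ and copies of the identity. If such a product exists, then $r(P\xi\pi/\theta)>1$. Otherwise all products of the $A_t$ are bounded. So the question is whether $\hat r>1$.

The identity matrix ensures $Z>0$ and $\phi_1\ge0$. For each given $x$, the condition $r_x>1$ is decidable by Tarski's theorem on real closed fields. If $r_1>1$, then $\hat r>1$. If not, eq. (22) gives $\phi_1=0$, and then $\hat r>1$ holds exactly when $\phi_x>\phi_1$ for some $x$. A test for the latter condition would thus solve the undecidable problem. So would a computable bound on the first such $x$, since one could test $r_x>1$ up to that bound. This proves the last result.

**Theorem 4.** *For nonnegative matrices not all of trace zero, the sample (20) has $\phi_\infty=\ln\hat r$. There is a fixed $q$ for which, given such matrices with rational entries, it is undecidable whether $\phi_x>\phi_1$ for some $x$. When such an $x$ exists, the smallest one is not bounded by any computable function of the sample.*

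The graph in eq. (20) has two independent cycles, the fewest for which Theorem 1 allows any dependence on $x$.

In summary, infinitely many replicas turn the Bethe variational problem into a linear program in which beliefs must agree only in distribution. Its value is the largest log partition function per sheet that covers of the sample can approach with at least exponentially small probability. This need not be close to $\ln Z$: the appendix shows that, for Ising spin glasses in zero field, the limit forgets frustration entirely. Theorem 4 gives a precise form to the difficulty, anticipated in ref. 1, of predicting the dependence on $x$ from the sample.

We have not determined whether the logarithm in eq. (14) is necessary, or whether undecidability persists for Ising spins. The pooling argument uses the two-level structure of the Bethe entropy, so the corresponding limit for the cluster variation method requires a separate treatment.

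## Appendix: The Limit for Pair Interactions

Consider Ising spins with $\psi_\mu=e^{J_\mu S_lS_k}$ and $\psi_l=1$ on any connected graph. This includes each zero-field sample of the Sherrington–Kirkpatrick model.

Averaging a plan with its image under the global spin flip preserves its value and makes every $\rho_l$ symmetric. For such a plan, flipping one of the two spins inside a single $\rho_\mu$ preserves all constraints. It gives a plan of the same value for the sample with $J_\mu$ reversed. Thus $\mathcal T$ does not depend on the signs of the couplings, and Theorems 1 and 3 give

$$
\phi_\infty(\{J_\mu\})=\phi_1(\{|J_\mu|\}).\tag{A1}
$$

This is related to the attractive double cover of Ruozzi and Jebara [19].

Next, place the same symmetric nonnegative $q\times q$ matrix $\psi$ on every edge of a connected $d$-regular graph, with $d\ge2$, $\psi_l=1$ and $Z>0$. Put $p=d/(d-1)$. The value of any plan is $\sum_\mu\int\Gamma\,d\rho_\mu$, where

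$$
\Gamma(b)=\langle b,\ln\psi\rangle+H(b)-\frac1p\big(H(b')+H(b'')\big)
$$

and $b',b''$ are the two marginals of $b$. This value is at most $M\max\Gamma$. Equality is attained by letting every $\rho_\mu$ be uniform on a maximizer and its transpose.

Since $-H(b')/p=\max\{\langle b',\ln u\rangle:u\ge0,\ \|u\|_p=1\}$, eq. (2) gives

$$
\phi_\infty=M\ln\max_{\|u\|_p=\|v\|_p=1}u^{\mathsf T}\psi\,v.\tag{A2}
$$

This is the matrix norm found in ref. 6 for bipartite graphs, where one replica already attains it. With infinitely many replicas it is reached on every regular graph. By Theorem 2, a random cover exceeds it by a fixed amount per sheet only with probability $n^{-\Omega(n)}$.
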